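\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\PN}{\mathrm{PN}}
\newcommand{\dist}{\mathrm{dist}}

\title{Depth and Feature Learning Benefit Discriminators\\ Exactly When the Data Cannot be Memorized}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the data distributions under which three-layer networks outperform norm-bounded two-layer networks. Let $\mu$ be an arbitrary probability measure on the unit ball of $\R^d$, and let $N$ be the number of atoms needed to approximate it to Wasserstein distance $\eps$. Once $N\ge\poly(d/\eps)$, there is a measure $\nu$ that a three-layer ReLU network with widths and weights $\poly(d/\eps)$ tells apart from $\mu$, while $|\E_\mu f-\E_\nu f|=\tilde O(d/\sqrt N)$ for every two-layer network $f$ of unit path-norm. The three-layer network is drawn without looking at $\mu$, and approximating it in $L^1(\mu)$ with two layers requires path-norm $\sqrt N/\poly(d/\eps)$. An analogous bound separates two-layer networks from any bounded kernel, and a converse shows that the exponent $1/2$ is optimal for every $\mu$. Thus depth gives a superpolynomial advantage if and only if feature learning does, and if and only if $N$ is superpolynomial at some inverse polynomial scale. We also prove the corresponding separation in sample complexity. The main tool is limited independence.
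\end{abstract}

\section{Introduction}\label{sec:intro}

A generative adversarial network fits a generator to a data distribution $\mu$ by asking a discriminator to tell $\mu$ from the generated distribution $\nu$. In the Wasserstein formulation \citep{arjovsky}, the discriminator is a function $f$ from a prescribed class, and its score is the \emph{gap} $|\E_\mu f-\E_\nu f|$. \citet{de} exhibited a pair of distributions on $\R^d$ with gap $\Omega(1/d^2)$ for a three-layer network and an exponentially small gap for all two-layer networks, both of unit norm. He gave a second pair that separates two-layer networks from the associated kernel, following \citet{dem}. Both members of these pairs are designed for the purpose. In an application, however, $\mu$ is the data and cannot be chosen. This raises the question: \emph{for which data distributions does a deeper discriminator see errors that a shallow one misses?} We answer it for all distributions of bounded support.

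Depth separation has so far been proved for particular families of distributions. \citet{hajnal} and \citet{martens} work on the Boolean cube. \citet{eldan} and \citet{venturi} use heavy-tailed densities suited to the Fourier transform, \citet{daniely} uses a product of spheres, and \citet{srv} use a measure concentrated near an embedded Boolean cube. Recent papers treat the Gaussian measure \citep{bgo} and product measures \citep{product}, and \citet{safran} separates all adjacent depths under specially constructed distributions. Some of these results allow unbounded weights or have Lipschitz constant $O(1)$, which ours does not. All of them rely on the structure of the chosen measure.

We show that no structure is needed. The only relevant quantity is the least number $N_\mu(\eps)$ of atoms of a measure within Wasserstein distance $\eps$ of $\mu$. This is the number of examples that a generator would have to memorize in order to imitate $\mu$. Our main result (Section~\ref{sec:depth}) is the following.

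\begin{theorem}[Informal]\label{inf:depth}
For all $d$ and $\eps$ there is a random three-layer network $F$, with values in $[-1,1]$ and with widths and weights $\poly(d/\eps)$, that has the following property. Let $\mu$ be any probability measure on the unit ball with $N=N_\mu(\eps)\ge\poly(d/\eps)$. With high probability there is a measure $\nu$ on which $F$ has gap $\Omega(\eps)$, while every two-layer network of unit path-norm has gap $O(d\sqrt{\log(3/\eps)/N})$. Moreover, two-layer networks need path-norm $\sqrt N/\poly(d/\eps)$ to approximate $F$ in $L^1(\mu)$.
\end{theorem}

The network $F$ is a triangle wave applied to a two-layer network with Gaussian output weights. A random labelling of small cells would also be nearly orthogonal to every neuron, but it would take about $N$ parameters to store. We show that the values of $F$ at any polynomially many separated points are nearly independent. This suffices because the two-layer gap is attained by a single neuron, which has only $d+1$ parameters. The principle that limited independence defeats small classes of tests is used by \citet{tv} to build extractors. Deriving independence from one isolated point goes back to the hash functions of \citet{siegel}, hashing by random projections to \citet{datar}, and the use of triangle waves in depth separation to \citet{telgarsky}. The fake distributions of \citet{arora} and \citet{chen} serve a different purpose, as they fool deep discriminators too.

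Our second contribution (Sections~\ref{sec:feature} and~\ref{sec:converse}) is that the same quantity governs feature learning, and that nothing stronger is true for any $\mu$.

\begin{theorem}[Informal]\label{inf:char}
Let $K$ be superpolynomial in $d$. Up to factors $K^{o(1)}$, the following properties of $\mu$ are equivalent. (i) $N_\mu(1/\poly(d))\ge K^2$. (ii) Some $\nu$ has three-layer gap $1/\poly(d)$ and two-layer gap at most $1/K$. (iii) Some $\nu$ has two-layer gap $1/\poly(d)$ and kernel gap at most $1/K$. (iv) Some $\nu$ at Wasserstein distance $1/\poly(d)$ has kernel gap at most $1/K$. (v) Approximating some three-layer network of polynomial size in $L^1(\mu)$ with two layers requires path-norm $K$.
\end{theorem}

Finally, a small population gap does not by itself imply that a discriminator trained on samples is uninformative. \citet{de} notes this and suggests that a reverse McDiarmid inequality would be needed. In Section~\ref{sec:samples} we supply such an inequality. It shows that on the pairs of Theorem~\ref{inf:depth} the empirical two-layer gap needs $N/\poly(d/\eps)$ samples, whereas the three-layer one needs only $\poly(d/\eps)$.

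\section{Framework}\label{sec:framework}

\paragraph{Notation.} $B$ is the closed Euclidean unit ball of $\R^d$, $B(x,r)$ is the closed ball with center $x$ and radius $r$, and $\mathcal P(B)$ is the set of Borel probability measures on $B$. We write $\sigma(z)=\max\{z,0\}$. The letters $C,c$ denote positive universal constants that may change from line to line. Throughout, $\eps\in(0,1)$ and $\ell=d\log(3/\eps)$.

\paragraph{Neural networks and path-norms.} We use the classes of \citet{de}. A three-layer network and its path-norm with bias are
\begin{align*}
f(x)&=\sum_{i=1}^{m_2}w_i\,\sigma\Big(\sum_{j=1}^{m_1}W_{ij}\,\sigma(\langle\theta_j,x\rangle-b_j)+W_{i0}\Big)+w_0,\\
\PN_b(f)&=\sum_{i}|w_i|\Big(\sum_{j}|W_{ij}|\,\|(\theta_j,b_j)\|+|W_{i0}|\Big)+|w_0|.
\end{align*}
A two-layer network $f(x)=\sum_i w_i\sigma(\langle\theta_i,x\rangle-b_i)+w_0$ has path-norm without bias $\PN_{nb}(f)=\sum_i|w_i|\|\theta_i\|$. Each path-norm bounds the Lipschitz constant of the network.

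\paragraph{Integral probability metrics.} For a class $\mathcal G$, let $d_{\mathcal G}(\mu,\nu)=\sup_{f\in\mathcal G}|\E_\mu f-\E_\nu f|$. We write $d_{3L}$ and $d_{2L}$ for the networks of any width with $\PN_b\le1$ and $\PN_{nb}\le1$ respectively, and $W_1$ for the $1$-Lipschitz functions. Let $\tau=\mathrm{Unif}(\mathbb S^{d-1})\otimes\mathcal N(0,1)$. We write $d_{\mathcal H}$ for the unit ball of the reproducing kernel Hilbert space (RKHS) with kernel $\int\sigma(\langle\theta,x\rangle-b)\sigma(\langle\theta,y\rangle-b)\,d\tau$. In terms of $u_\theta(b)=\int\sigma(\langle\theta,x\rangle-b)\,d(\mu-\nu)(x)$,
\[
d_{2L}(\mu,\nu)=\sup_{\theta\in\mathbb S^{d-1},\,b\in\R}|u_\theta(b)|,\qquad d_{\mathcal H}(\mu,\nu)^2=\int u_\theta(b)^2\,d\tau(\theta,b).
\]
For $\mu,\nu\in\mathcal P(B)$, the function $u_\theta$ vanishes on $[1,\infty)$ and is constant on $(-\infty,-1]$. The supremum can therefore be restricted to $|b|\le1$, and
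\begin{equation}\label{eq:order}
d_{\mathcal H}\le d_{2L}\le\sqrt2\,d_{3L}\le\sqrt2\,W_1 .
\end{equation}
For $\psi\in C^2(\R)$, Taylor's formula at $-1$ gives
\begin{equation}\label{eq:taylor}
\int\psi(\langle\theta,x\rangle)\,d(\mu-\nu)(x)=\psi'(-1)\,u_\theta(-1)+\int_{-1}^1\psi''(b)\,u_\theta(b)\,db .
\end{equation}

\paragraph{Quantization numbers.} For $\mu\in\mathcal P(B)$, define
\[
N_\mu(\eps)=\min\Big\{|S|:\ S\subseteq B,\ \int\dist(x,S)\,d\mu(x)\le\eps\Big\}.
\]
Taking an $\eps$-net of $B$ shows that $N_\mu(\eps)\le e^\ell$. Given $\mu$ and $\eps$, we set $N=N_\mu(\eps)$ and $r=\eps/4$, and we define the set of \emph{light} points
\[
L=\{x\in B:\ \mu(B(x,r))\le1/N\}.
\]
\begin{lemma}\label{lem:light}
$\mu(L)\ge\eps/4$.
\end{lemma}
This is proved in Appendix~\ref{app:depth}. For the uniform measure on the sphere or on $\{\pm d^{-1/2}\}^d$, symmetry then gives $\mu(L)=1$.

\section{Three-layer versus two-layer discriminators on arbitrary data}\label{sec:depth}

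\paragraph{The discriminator $F$.} Fix an even integer $t\ge C_0d\ell$, where $C_0$ is a large universal constant, and let
\[
h=\frac{r}{2t\sqrt d},\qquad m=\Big\lceil\frac{320\,t^2}{h}\Big\rceil,\qquad R=\Big\lceil\frac{6m}{h}\Big\rceil=O\Big(\frac{dt^4}{\eps^2}\Big).
\]
Draw $(\theta_j,b_j)\sim\tau$ and $a_j\sim\mathcal N(0,h^{-2})$ for $j=1,\dots,m$, all independently. With the triangle wave $\Lambda(z)=1-4\dist(z,\mathbb Z)$, define
\[
g(x)=\sum_{j=1}^m a_j\,\sigma(\langle\theta_j,x\rangle-b_j),\qquad F(x)=\Lambda(g(x)).
\]
The law of $F$ depends only on $d$, $\eps$ and $t$.

\paragraph{The pair $(\mu,\nu)$.} Let $\mu\in\mathcal P(B)$ satisfy $N\ge10^6t/\eps^2$, so that $\delta:=9\sqrt{t/N}\le\eps/100$. Set
\[
G=\one_L\,F,\qquad z=\int G\,d\mu,\qquad d\nu=\frac{1+G}{1+z}\,d\mu .
\]
To sample from $\nu$, one draws $x\sim\mu$ and keeps it with probability $(1+G(x))/2$. We use $\nu$ only on the event $|z|\le\delta$, where it is a probability measure with $d\nu/d\mu\le3$. For every bounded $f$,
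\begin{equation}\label{eq:gap}
\E_\nu f-\E_\mu f=\frac1{1+z}\Big(\int fG\,d\mu-z\int f\,d\mu\Big).
\end{equation}
The lemmas and the proposition of this section are proved in Appendix~\ref{app:depth}.

\subsection{Upper bound for two-layer discriminators}

\paragraph{The values of $g$ modulo one.} Call a point of a tuple \emph{isolated} if its distance to every other point of the tuple exceeds $r$. The key lemma says that the value of $g$ modulo one at an isolated point is nearly uniform and independent of the other values, in the Fourier sense. The other points may be arranged in any way.

\begin{lemma}\label{lem:isolated}
Let $x_1,\dots,x_s\in B$ with $s\le t$ and $x_1$ isolated. If $k\in\mathbb Z^s$ and $k_1\ne0$, then
\[
\Big|\E\exp\Big(2\pi\mathrm i\sum_{i=1}^sk_i\,g(x_i)\Big)\Big|\le e^{-t^2}.
\]
\end{lemma}

A random tuple of light points has an isolated point unless about half of its points fall close to the others, and each such coincidence costs a factor $s/N$. This is the source of the exponent $1/2$.

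\begin{lemma}\label{lem:moments}
Let $\varphi$ be $\Lambda$ or $\Lambda^2-\frac13$. For every even $s$ with $2\le s\le t$,
\[
\int_{L^s}\Big|\E\prod_{i=1}^s\varphi(g(x_i))\Big|\,d\mu^{\otimes s}(x)\le\Big(\frac{8s}{N}\Big)^{s/2}.
\]
\end{lemma}

Taking $s=t$ gives a tail bound strong enough for a union bound over $e^{t/2}$ tests.

\begin{proposition}\label{prop:fool}
Let $\mathcal G$ be a class of measurable functions $B\to[-1,1]$ that contains an $N^{-1/2}$-net of itself in $L^1(\mu)$ with at most $e^{t/2}$ elements. With probability at least $1-e^{-t/2}-2e^{-t}$,
\[
|z|\le\delta,\qquad\Big|\int_L\big(F^2-\tfrac13\big)\,d\mu\Big|\le\delta,\qquad d_{\mathcal G}(\mu,\nu)\le3\delta .
\]
\end{proposition}

\paragraph{Concluding the upper bound.} Take for $\mathcal G$ the indicators of intersections of two open half-spaces. By \citet{haussler}, a class of sets of VC dimension $V$ has a $\rho$-net in $L^1(\mu)$ with at most $e(V+1)(2e/\rho)^V$ elements. Half-spaces have $V=d+1$, and intersections of pairs from a $\rho$-net of half-spaces form a $2\rho$-net of $\mathcal G$. Since $\log N\le\ell$, Proposition~\ref{prop:fool} applies when $C_0$ is large.

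For $x\in B$ and $|b|\le1$ we have $\sigma(\langle\theta,x\rangle-b)=\int_b^1\one\{\langle\theta,x\rangle>s\}\,ds$. Hence, on the event of the proposition,
\begin{equation}\label{eq:upper}
d_{2L}(\mu,\nu)\le6\delta,\qquad|\E_\mu[ff']-\E_\nu[ff']|\le12\delta
\end{equation}
for any two neurons $f,f'$ of this form. The second bound will be used in Section~\ref{sec:samples}.

\subsection{Lower bound for three-layer discriminators}

\begin{lemma}\label{lem:size}
With probability at least $1-e^{-m}$, the function $F$ is $4R$-Lipschitz and agrees on $B$ with a three-layer network of widths $m$ and $4R$ and with $\PN_b\le65R^2$.
\end{lemma}

We can now state the formal version of Theorem~\ref{inf:depth}.

\begin{theorem}\label{thm:depth}
Let $t\ge C_0d^2\log(3/\eps)$ be even, and let $\mu\in\mathcal P(B)$ satisfy $N=N_\mu(\eps)\ge10^6t/\eps^2$. With probability at least $1-2e^{-t/2}$, the conclusion of Lemma~\ref{lem:size} holds together with the following.
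\begin{enumerate}
\item[(a)] $\E_\nu F-\E_\mu F\ge\mu(L)/4\ge\eps/16$, and $d_{3L}(\mu,\nu)\ge c\,\eps^5/(d^2t^8)$.
\item[(b)] $d_{2L}(\mu,\nu)\le54\sqrt{t/N}$.
\item[(c)] Every two-layer network $f$ with $\|F-f\|_{L^1(\mu)}\le\mu(L)/16$ has $\PN_{nb}(f)\ge\frac{\mu(L)}{432}\sqrt{N/t}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the events of Proposition~\ref{prop:fool} and Lemma~\ref{lem:size}. Part (b) is \eqref{eq:upper}. By Lemma~\ref{lem:light} we have $\delta\le\mu(L)/25$, so \eqref{eq:gap} gives
\[
\E_\nu F-\E_\mu F\ge\frac{\mu(L)/3-2\delta}{1.01}\ge\frac{\mu(L)}4 .
\]
Dividing $F$ by $65R^2$ completes (a). For (c), we use $|d\nu/d\mu-1|\le2$ to write
\[
\frac{\mu(L)}4-\PN_{nb}(f)\,d_{2L}(\mu,\nu)\le\int(F-f)\,d(\nu-\mu)\le2\|F-f\|_{L^1(\mu)}\le\frac{\mu(L)}8,
\]
and apply (b).
\end{proof}

Part (c) implies the same lower bound for approximation in $L^2(\mu)$. The accuracy is an absolute constant whenever $\mu(L)$ is.

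\section{Two-layer versus RKHS discriminators on arbitrary data}\label{sec:feature}

\paragraph{The pair $(\mu,\nu)$.} Against a kernel, near orthogonality at pairs of points is enough, and one hidden layer provides it. We replace $F$ by a random Fourier feature \citep{rahimi} and define $\nu$ as before. The argument, given in Appendix~\ref{app:feature}, is a version for general $\mu$ of the classical lower bounds for linear methods \citep{barron,yehudai}.

\begin{theorem}\label{thm:feature}
Let $k$ be a continuous positive semidefinite kernel on $B$ with $k(x,x)\le1$, and let $d_k$ be the integral probability metric of its RKHS unit ball. For every $\mu\in\mathcal P(B)$ with $N=N_\mu(\eps)\ge10^4/\eps^2$ there is $\nu\in\mathcal P(B)$ such that
\[
d_{2L}(\mu,\nu)\ge\frac{c\,\eps^3}{d\log N},\qquad d_k(\mu,\nu)\le\frac5{\sqrt N}.
\]
\end{theorem}

The kernel of $\mathcal H$ qualifies, because $k(x,x)=\frac12\int(\langle\theta,x\rangle-b)^2d\tau\le1$. So does any continuous kernel after rescaling, including neural tangent kernels and kernels chosen with knowledge of $\mu$.

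\section{No separation on data that can be memorized}\label{sec:converse}

\paragraph{Lower bound for RKHS discriminators.} The weakest metric in \eqref{eq:order} controls the strongest one, at a price that depends only on $\mu$.

\begin{proposition}\label{prop:converse}
For all $\mu,\nu\in\mathcal P(B)$ and $\eta\in(0,1]$,
\[
W_1(\mu,\nu)\le C\,3^{1/\eta}\Big(\eps+\frac d{\eps^3}\,N_\mu(\eps)^{1/2+\eta}\,d_{\mathcal H}(\mu,\nu)\Big).
\]
\end{proposition}

The proof, in Appendix~\ref{app:converse}, combines a random projection to about $\eta\log(N/\eps)$ dimensions \citep{jl} with randomly shifted grids \citep{indyk} and multiscale matching \citep{weed}. Related comparisons are known for kernel norms on model sets \citep{vayer}, and for sliced distances when one measure is discrete \citep{nws}. Our use requires that $\mu$ be only close to a discrete measure and that $\nu$ be arbitrary.

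\paragraph{The characterization.} The following is the formal version of Theorem~\ref{inf:char}.

\begin{theorem}\label{thm:char}
For each $d$ let $\mu_d$ be a probability measure on the unit ball of $\R^d$, and let $\log K_d/\log d\to\infty$. The following statements are equivalent. Each is understood to hold for some constant $a>0$ and all large $d$, with $\nu_d$ a probability measure on the unit ball.
\begin{enumerate}
\item[(i)] $N_{\mu_d}(d^{-a})\ge K_d^{2-o(1)}$.
\item[(ii)] There are $\nu_d$ with $d_{3L}(\mu_d,\nu_d)\ge d^{-a}$ and $d_{2L}(\mu_d,\nu_d)\le K_d^{-1+o(1)}$.
\item[(iii)] There are $\nu_d$ with $d_{2L}(\mu_d,\nu_d)\ge d^{-a}$ and $d_{\mathcal H}(\mu_d,\nu_d)\le K_d^{-1+o(1)}$.
\item[(iv)] There are $\nu_d$ with $W_1(\mu_d,\nu_d)\ge d^{-a}$ and $d_{\mathcal H}(\mu_d,\nu_d)\le K_d^{-1+o(1)}$.
\item[(v)] There are three-layer networks $F_d$ with widths and $\PN_b$ at most $d^a$ such that every two-layer network $f$ with $\|F_d-f\|_{L^1(\mu_d)}\le d^{-a}$ has $\PN_{nb}(f)\ge K_d^{1-o(1)}$.
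\end{enumerate}
\end{theorem}

\begin{proof}
Every fixed power of $d$ is $K_d^{o(1)}$. Thus (i) implies (ii) and (v) by Theorem~\ref{thm:depth}, with $\eps=d^{-a}$ and the least admissible $t$. It implies (iii) by Theorem~\ref{thm:feature} and $\log N\le\ell$. By \eqref{eq:order}, each of (ii) and (iii) implies (iv).

Assume (v), and let $K'$ be half of its lower bound on $\PN_{nb}$. The two-layer networks with $\PN_{nb}\le K'$ form a convex set at distance at least $d^{-a}$ from $F_d$ in $L^1(\mu_d)$. By the Hahn--Banach theorem there is a function $u$ with $|u|\le1$ and $\int(F_d-f)u\,d\mu_d\ge d^{-a}$ for every $f$ in this set. The set contains all constants, so $\int u\,d\mu_d=0$ and $\nu_d=(1+u)\mu_d$ is a probability measure. Optimizing over $f$ gives
\[
d^{-a}+K'\,d_{2L}(\mu_d,\nu_d)\le\E_{\nu_d}F_d-\E_{\mu_d}F_d\le d^a\,W_1(\mu_d,\nu_d)\le2d^a,
\]
which implies (iv).

Finally, assume (iv), and apply Proposition~\ref{prop:converse} with $\eta=1/\log d$ and $\eps=d^{-a-2}$. Since $3^{1/\eta}\le d^{1.1}$, we have $C3^{1/\eta}\eps\le d^{-a}/2$ for large $d$. Therefore $N_{\mu_d}(\eps)^{1/2+\eta}\ge K_d^{1-o(1)}$, which is (i).
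\end{proof}

The passage from (v) to (i) used only the Lipschitz constant of $F_d$. In this sense, under every distribution, three-layer networks of polynomial size are as hard for two layers as arbitrary functions with a polynomial Lipschitz constant.

\section{Discrimination from samples}\label{sec:samples}

Let $\hat\mu_n,\hat\mu_n',\hat\nu_n$ be independent empirical measures of $n$ samples from $\mu$, $\mu$ and $\nu$. A discriminator trained to optimality reports $d_{\mathcal G}(\hat\mu_n,\hat\nu_n)$. This value is useful if it can be told from the value $d_{\mathcal G}(\hat\mu_n,\hat\mu_n')$ that a perfect generator would receive.

\begin{theorem}\label{thm:samples}
For $\gamma\in(0,1)$ there is $q=\poly(d/(\eps\gamma))$ such that, for every $\mu\in\mathcal P(B)$ with $N=N_\mu(\eps)\ge q$, some $\nu\in\mathcal P(B)$ has the following properties.
\begin{enumerate}
\item[(a)] There is a threshold $\zeta$ such that, for all $n\ge q$, each of the events $d_{3L}(\hat\mu_n,\hat\mu_n')\le\zeta$ and $d_{3L}(\hat\mu_n,\hat\nu_n)>\zeta$ has probability at least $1-\gamma$.
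\item[(b)] For all $1\le n\le N/q$ and all thresholds $\zeta$,
\[
\big|\Pr(d_{2L}(\hat\mu_n,\hat\nu_n)\le\zeta)-\Pr(d_{2L}(\hat\mu_n,\hat\mu_n')\le\zeta)\big|\le\gamma .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:samples}. For $n\le t/2$ it uses limited independence. For larger $n$ it uses \eqref{eq:upper} and the following reverse McDiarmid inequality. This is a Rademacher counterpart of Gaussian anti-concentration for maxima \citep{nazarov,cck15}, related to the Littlewood--Offord theorem for polytopes of \citet{ost}.

\begin{lemma}\label{lem:reverse}
Let $A\subseteq[-2,2]^n$ be finite with $A=-A$, and let $\xi$ be uniform on $\{\pm1\}^n$. Let $a^*=a^*(\xi)$ attain $T=\max_{a\in A}\langle a,\xi\rangle$. For every bounded interval $I$,
\[
\E\big[\|a^*\|^2\,\one\{T\in I\}\big]\le(|I|+8)\,\E T .
\]
\end{lemma}

The exponent of $N$ in (b) cannot be improved, in the sense of Theorem~\ref{thm:char}. Indeed, by Proposition~\ref{prop:converse}, $N_\mu(\eps)^{1+2\eta}\poly(d/\eps)$ samples let two layers detect every $\nu$ with $W_1(\mu,\nu)\ge2C3^{1/\eta}\eps$.

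\section{Discussion}\label{sec:discussion}

\paragraph{Which distributions are covered?} If every ball of radius $2\eps$ has mass at most $1/M$, then $N_\mu(\eps)\ge M/2$ by Markov's inequality. This gives a separation of order $e^{\Omega(d\log d)}$ for every measure on $B$ whose density is at most $d^{O(d)}$. For the uniform measure on an arbitrary subset $A$ of $\{\pm d^{-1/2}\}^d$ of superpolynomial size, the optimal separation is $|A|^{1/2+o(1)}$. For the uniform measure on a $p$-dimensional unit ball inside $\R^d$, depth gives a superpolynomial advantage if and only if $p\to\infty$, however slowly. For unbounded measures, separations follow by modifying only the restriction to a ball of polynomial radius and rescaling.

\paragraph{Can one discriminator serve many targets?} It can, because the failure probability in Theorem~\ref{thm:depth} is exponentially small. Let $\eps<1/2$ and $\rho=\min\{e^{-\ell},\eps/(512R)\}$. Suppose that $\mathcal M\subseteq\mathcal P(B)$ has a $\rho$-net in $W_1$ with at most $e^{t/4}$ elements. This holds with polynomial $t$ for the laws produced by generators with polynomial size and weights. By a union bound, a single $F$ works for all net points that satisfy the hypothesis of the theorem.

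Now let $\mu\in\mathcal M$ have $N_\mu(2\eps)\ge10^6t/\eps^2$. Its nearest net point $\mu'$ has $N_{\mu'}(\eps)\ge N_\mu(2\eps)$, and so has a partner $\nu'$. Reweighting an optimal coupling of $\mu'$ and $\mu$ by $d\nu'/d\mu'\le3$ gives a second marginal $\nu$ with $W_1(\nu,\nu')\le3\rho$. On the pair $(\mu,\nu)$, the gap of $F$ is at least $\eps/16-16R\rho\ge\eps/32$, and $d_{2L}\le58\sqrt{t/N_\mu(2\eps)}$.

\paragraph{What about other activations and architectures?} If an activation has total variation at most one, as the threshold and the sigmoid do, then each neuron is a constant plus a signed average of half-space indicators. Its gap is then at most $3\delta$, however large its input weights are. Proposition~\ref{prop:fool} also applies, with a larger polynomial $t$, to any bounded class of polynomial pseudo-dimension. Hence $F$ also beats arbitrary averages of bounded ReLU networks of any depth and of a fixed smaller size.

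\paragraph{What remains open?} Our two-layer lower bounds concern the path-norm, so they bound the width only when the weights are restricted. A width bound with arbitrary weights under every $\mu$ would include the Boolean cube, where to our knowledge it is an open problem in circuit complexity \citep{williams}. Our polynomials have high degree, and the two directions of Theorem~\ref{thm:char} use scales that differ polynomially. Finally, we make no claim that gradient descent finds $F$.

\appendix

\section{Proofs of Sections~\ref{sec:framework} and~\ref{sec:depth}}\label{app:depth}

\noindent\textbf{Proof of Lemma~\ref{lem:light}.}
We may assume that $L\ne B$. Let $S$ be a maximal subset of $B\setminus L$ with pairwise distances greater than $2r$. The balls $B(x,r)$ with $x\in S$ are disjoint and have mass greater than $1/N$, so $|S|<N$. Every point of $B\setminus L$ lies within $2r$ of $S$. By the minimality of $N$,
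\[
\eps<\int\dist(x,S)\,d\mu(x)\le2r+2\mu(L)=\eps/2+2\mu(L).
\]
\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:isolated}.}
Let $S(\theta,b)=\sum_ik_i\,\sigma(\langle\theta,x_i\rangle-b)$, so that $\sum_ik_ig(x_i)=\sum_ja_jS(\theta_j,b_j)$. Integrating over the Gaussian weights $a_j$ shows that the expectation in the lemma equals
\[
\Big(\int e^{-2\pi^2S(\theta,b)^2/h^2}\,d\tau(\theta,b)\Big)^m .
\]
For a unit vector $v$ and a uniform $\theta\in\mathbb S^{d-1}$ we have $\Pr(|\langle\theta,v\rangle|\le y)\le y\sqrt d$. Indeed, for $d\ge3$ the density of $\langle\theta,v\rangle$ is at most $\sqrt{d/(2\pi)}$, and the cases $d\le2$ are immediate. Hence, with probability at least $1-th\sqrt d/r=1/2$, we have $|\langle\theta,x_1-x_i\rangle|>h$ for all $i\ge2$.

Fix such a $\theta$ and let $y=\langle\theta,x_1\rangle$. The function $b\mapsto S(\theta,b)$ is affine on $[y-h,y]$ and on $[y,y+h]$, and its two slopes differ by $|k_1|\ge1$. On one of these intervals the slope has absolute value at least $1/2$. There, $|S|<h/8$ holds on a set of length at most $h/2$. Thus $|S|\ge h/8$ on a subset of $[-2,2]$ of length at least $h/2$.

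The standard normal density exceeds $1/20$ on $[-2,2]$, so $\tau(|S|\ge h/8)\ge h/80$. On this set the integrand is at most $e^{-\pi^2/32}\le3/4$. The expectation is therefore at most $(1-h/320)^m\le e^{-t^2}$.
\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:moments}.}
We have $\Lambda(y)=\sum_{k\text{ odd}}\frac4{\pi^2k^2}e^{2\pi\mathrm iky}$. The Fourier coefficients of $\Lambda$, and hence those of $\Lambda^2$, are nonnegative and sum to one. Also $\int_0^1\Lambda^2=1/3$. In both cases, therefore, $\varphi(y)=\sum_{k\ne0}c_ke^{2\pi\mathrm iky}$ with $\sum_k|c_k|\le1$. If the tuple $x$ has an isolated point, expanding the product and applying Lemma~\ref{lem:isolated} to each term bounds the integrand by $e^{-t^2}\le N^{-t}$. On all other tuples we bound it by $1$.

We may assume that $s\le N$, since the claim is trivial otherwise. Given a tuple in $L^s$ with no isolated point, join $i\ne j$ when $\|x_i-x_j\|\le r$. Properly color a spanning tree of each component with two colors, and let $D$ be the smaller color class. Then $|D|\le s/2$, and every index outside $D$ has a neighbor in $D$.

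For fixed $D$ and fixed light points $(x_j)_{j\in D}$, the set $\bigcup_{j\in D}B(x_j,r)$ has mass at most $s/N$. It contains all the remaining points with probability at most $(s/N)^{s/2}$. There are at most $2^s$ choices of $D$, so the integral is at most $(4s/N)^{s/2}+N^{-t}\le(8s/N)^{s/2}$.
\qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:fool}.}
Fix $f:B\to[-1,1]$ and let $\varphi$ be as in Lemma~\ref{lem:moments}. By Fubini's theorem and that lemma, $\E(\int_Lf\,\varphi(g)\,d\mu)^t\le(8t/N)^{t/2}$. Markov's inequality gives
\[
\Pr\Big(\Big|\int_Lf\,\varphi(g)\,d\mu\Big|>e\sqrt{8t/N}\Big)\le e^{-t}.
\]
Apply this to $f=1$ with both choices of $\varphi$, and to each element of the net with $\varphi=\Lambda$. Since $e\sqrt8+1\le9$ and $|G|\le1$, with the stated probability we obtain the first two bounds and $\sup_{f\in\mathcal G}|\int fG\,d\mu|\le\delta$. Then \eqref{eq:gap} gives $d_{\mathcal G}(\mu,\nu)\le2\delta/0.99\le3\delta$.
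\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:size}.}
Let $P=\sum_j|a_j|\,\|(\theta_j,b_j)\|$. Then $P\le(m+X)/(2h)$, where $X=\sum_j(h^2a_j^2+b_j^2)$ is chi-squared with $2m$ degrees of freedom. As $\E e^{X/4}=2^m$, we have $X\le7m$ with probability at least $1-e^{-m}$. In that case $P\le4m/h$, so $g$ is $R$-Lipschitz and $|g|\le\sqrt2P\le R$ on $B$. For $|y|\le R$,
\[
\Lambda(y)=1-4\sigma(y+R)+8\sum_{i=1}^{4R-1}(-1)^{i+1}\sigma(y+R-i/2).
\]
Substituting $y=g(x)$ gives a network of the stated widths, with $\PN_b\le32R(P+R)+1\le65R^2$.
\qed

\section{Proofs of Section~\ref{sec:feature}}\label{app:feature}

\noindent\textbf{Proof of Theorem~\ref{thm:feature}.}
Let $s^2=2r^{-2}\log N$. Draw $w\sim\mathcal N(0,s^2\mathrm{Id})$ and an independent $\beta$ uniform on $[0,2\pi]$. Put $F(x)=\cos(\langle w,x\rangle+\beta)$, and define $G$, $z$ and $\nu$ from $F$ as in Section~\ref{sec:depth}. Then
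\[
0\le\E[G(x)G(y)]=\tfrac12\one_L(x)\one_L(y)\,e^{-s^2\|x-y\|^2/2}\le\tfrac12\one_L(x)\big(\one\{\|x-y\|\le r\}+1/N\big),
\]
and the right-hand side has integral at most $1/N$ under $\mu\otimes\mu$. Set
\[
A^2=\iint k(x,y)G(x)G(y)\,d\mu(x)\,d\mu(y),\qquad z'=\int_L\cos(2\langle w,x\rangle+2\beta)\,d\mu(x).
\]
Since $|k|\le1$, both $\E A^2$ and $\E z^2$ are at most $1/N$. The same computation gives $\E z'^2\le1/N$. Therefore $N(A^2+z^2+z'^2)+\|w\|^2/(s^2d)\le4$ for some outcome, which we fix. In particular $A,|z|,|z'|\le2/\sqrt N\le\eps/50$.

By \eqref{eq:gap}, $d_k(\mu,\nu)\le(A+|z|)/(1+z)\le5/\sqrt N$. Also $\int FG\,d\mu=(\mu(L)+z')/2$, so Lemma~\ref{lem:light} and \eqref{eq:gap} give $\E_\nu F-\E_\mu F\ge\eps/11$. By \eqref{eq:taylor} this gap is at most $(\|w\|+2\|w\|^2)\,d_{2L}(\mu,\nu)$. The bound $\|w\|^2\le128\,d\log N/\eps^2$ completes the proof.
\qed

\section{Proofs of Section~\ref{sec:converse}}\label{app:converse}

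Let $\hat\Delta(w)=\int e^{\mathrm i\langle w,x\rangle}\,d(\mu-\nu)(x)$.

\begin{lemma}\label{lem:gauss}
If $w\sim\mathcal N(0,s^2\mathrm{Id})$ for some $s\ge0$, then $e^{-\eps^2s^2}\,\E|\hat\Delta(w)|^2\le D^2$, where $D=Cd\,\eps^{-2}d_{\mathcal H}(\mu,\nu)$.
\end{lemma}

\begin{proof}
Write $w=\rho\theta$, with $\theta$ uniform on the sphere and independent of $\rho=\|w\|$. Since $u_\theta$ is constant on $[-2,-1]$, equation \eqref{eq:taylor} gives $|\hat\Delta(\rho\theta)|\le(1+\rho^2)\int_{-2}^1|u_\theta(b)|\,db$. The normal density exceeds $1/20$ on $[-2,1]$, so by Cauchy--Schwarz
\[
\E|\hat\Delta(w)|^2\le60\,\E(1+\rho^2)^2\,d_{\mathcal H}^2\le180\,(1+s^2d)^2\,d_{\mathcal H}^2 .
\]
Finally, $(1+s^2d)^2e^{-\eps^2s^2}\le Cd^2\eps^{-4}$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:converse}.}
Let $S$ attain $N=N_\mu(\eps)$, and let $\pi(x)$ be a nearest point of $S$ to $x$. Set $p=\lceil\eta\log_3(N/\eps)\rceil\ge1$, and let $\Pi$ be a $p\times d$ matrix with independent $\mathcal N(0,1/p)$ entries. Given $\Pi$, let $P$ and $Q$ be the laws of
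\[
U=\Pi X+\xi,\qquad V=\Pi Y+\xi',
\]
where $X\sim\mu$, $Y\sim\nu$, and $\xi,\xi'\sim\mathcal N(0,\frac{\eps^2}p\mathrm{Id})$ are independent of $X$ and $Y$ respectively. Averaging over $\Pi$ as well, $\E\|U-\Pi\pi(X)\|\le2\eps$ and $\E\|\xi'\|\le\eps$.

Let $s_j=2^j\eps$, and let $J$ be least with $s_J\ge2$. Let $\mathcal Q_0,\dots,\mathcal Q_J$ be nested grids in $\R^p$, where $\mathcal Q_j$ consists of cubes of diameter $s_j$. Shift them all by one vector, drawn uniformly from a cube of $\mathcal Q_J$. Put $T_j=\sum_{A\in\mathcal Q_j}(P(A)-Q(A))_+$.

\emph{Step 1: the masses of the cubes.} Two points $u,v$ lie in the same cube of $\mathcal Q_j$ with probability $\prod_i(1-\sqrt p\,|u_i-v_i|/s_j)_+$. As a function of $u-v$, this is the characteristic function of a random vector $\omega\in\R^p$. For fixed $\omega$ we have $\Pi^\top\omega\sim\mathcal N(0,\frac{\|\omega\|^2}p\mathrm{Id})$. Hence, by Lemma~\ref{lem:gauss},
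\[
\E\sum_{A\in\mathcal Q_j}(P(A)-Q(A))^2=\E\Big[e^{-\eps^2\|\omega\|^2/p}\,|\hat\Delta(\Pi^\top\omega)|^2\Big]\le D^2 .
\]
A cube that meets a ball of radius $s_j$ lies in the concentric ball of radius $2s_j$. The unit ball of $\R^p$ has volume at most $(2\pi e/p)^{p/2}$, so at most $9^pN$ cubes come within $s_j$ of $\Pi S$. We apply Cauchy--Schwarz on these cubes and bound the contribution of the others by their $P$-mass:
\[
\E T_j\le3^p\sqrt N\,D+\Pr(\|U-\Pi\pi(X)\|>s_j).
\]
Since $\sum_{j<J}s_j\le4$ and $\sum_js_j\one\{y>s_j\}\le2y$ for $y\ge0$, it follows that
\begin{equation}\label{eq:levels}
\sum_{j<J}s_j\,\E T_j\le4\cdot3^p\sqrt N\,D+4\eps .
\end{equation}

\emph{Step 2: a coupling.} Fix $\Pi$ and the shift. Match as much of $P$ with $Q$ as possible inside the cubes of $\mathcal Q_0$, then as much of the remainder as possible inside the cubes of $\mathcal Q_1$, and so on. Match what is left at the end arbitrarily. After stage $j$, the mass matched inside $A\in\mathcal Q_j$ is $\min\{P(A),Q(A)\}$. Under this coupling, therefore, $\|U-V\|>s_j$ has probability at most $T_j$. Since $\min\{2,y\}\le\eps+\sum_{j<J}s_j\one\{y>s_j\}$,
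\begin{equation}\label{eq:coupling}
\E\min\{2,\|U-V\|\}\le\eps+\sum_{j<J}s_jT_j .
\end{equation}
Drawing $(X,\xi)$ given $U$ and $(Y,\xi')$ given $V$ yields a coupling of $\mu$ and $\nu$.

\emph{Step 3: undoing the projection.} Let $\lambda=\sqrt e\,(N/\eps)^{1/p}$. Call $y\in B$ \emph{distorted} if $\|\Pi(y-x)\|<\|y-x\|/\lambda$ for some $x\in S$. The Chernoff bound $\Pr(\chi^2_p\le p/\lambda^2)\le(\sqrt e/\lambda)^p=\eps/N$ shows that each $y$ is distorted with probability at most $\eps$. Since $\|\pi(X)-Y\|\le2$ and $\lambda\ge1$,
\begin{align*}
\|X-Y\|\le{}&\|X-\pi(X)\|+2\cdot\one\{Y\text{ is distorted}\}\\
&+\lambda\big(\|\Pi\pi(X)-U\|+\min\{2,\|U-V\|\}+\|\xi'\|\big).
\end{align*}
Take expectations under the coupling and use \eqref{eq:coupling}. Then average over $\Pi$ and the shift and use \eqref{eq:levels}. This gives
\[
W_1(\mu,\nu)\le3\eps+\lambda\big(8\eps+4\cdot3^p\sqrt N\,D\big).
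\]
The choice of $p$ ensures that $\lambda\le\sqrt e\,3^{1/\eta}$ and $3^p\le3N^\eta/\eps$.
\qed

\section{Proofs of Section~\ref{sec:samples}}\label{app:samples}

\noindent\textbf{Proof of Lemma~\ref{lem:reverse}.}
Let $\psi$ be a convex function whose derivative rises linearly from $0$ to $1$ across the $4$-neighborhood of $I$ and is constant on either side. Let $\xi^{(i)}$ be $\xi$ with its $i$th sign flipped. Then $T(\xi^{(i)})\ge T-2\xi_ia_i^*$. Since $\psi$ is nondecreasing and convex, and $|2a_i^*|\le4$,
\[
\psi(T(\xi^{(i)}))-\psi(T)\ge-2\xi_ia_i^*\,\psi'(T)+\frac{2(a_i^*)^2}{|I|+8}\,\one\{T\in I\}.
\]
The left-hand side has mean zero. Summing over $i$ gives $\E[\|a^*\|^2\one\{T\in I\}]\le(|I|+8)\,\E[T\psi'(T)]$. It remains to use $T\ge0$ and $\psi'\le1$.
\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:samples}.}
It suffices to take $\gamma\le1/2$ and to prove (b) with $C\gamma$ in place of $\gamma$. Among the functions $\pm\sigma(\langle\theta,x\rangle-b)$ with $\|\theta\|=1$ and $|b|\le1$, choose an $e^{-\ell}/2$-net $f_1,\dots,f_M$ in the uniform norm on $B$. We take it closed under negation, containing $\sigma(x_i+1)$ for every coordinate $i$, and with $\log M\le Cd\ell$. Put
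\[
p=\log(M/\gamma),\qquad v=\eps^2/d,\qquad\alpha=\gamma^3v\,p^{-3/2},\qquad n_0=p^4\alpha^{-6}\gamma^{-2}.
\]
Let $t$ be the least even integer that is at least $\max\{C_0d\ell,2n_0\}$, and let $\nu$ be the measure of Theorem~\ref{thm:depth}. All these parameters are polynomially bounded, and $q$ will be a sufficiently large polynomial in them.

\emph{Three layers.} Symmetrization and the contraction inequality, applied once per layer as in \citet{ew}, give $\E\,d_{3L}(\mu,\hat\mu_n)\le C/\sqrt n$ for every $\mu\in\mathcal P(B)$. Take $\zeta$ to be half of the lower bound on $d_{3L}(\mu,\nu)$ in Theorem~\ref{thm:depth}. Then (a) follows from the triangle and Markov inequalities.

\emph{Two layers, $n\le t/2$.} For a fixed $\Phi:B^n\to[0,1]$, let
\[
E_\Phi=\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}\int\Phi(y)\prod_{i\in I}G(y_i)\,d\mu^{\otimes n}(y),\qquad\text{so that}\qquad\E_{\nu^{\otimes n}}\Phi=\frac{\E_{\mu^{\otimes n}}\Phi+E_\Phi}{1+E_1}.
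\]
By Lemma~\ref{lem:moments} with $s=2|I|$, the term indexed by $I$ has second moment at most $(8t/N)^{|I|}$ over the choice of $F$. For $N\ge t^3$, Minkowski's inequality gives
\[
(\E E_\Phi^2)^{1/2}\le(1+\sqrt{8t/N})^n-1\le C\sqrt{t^3/N}.
\]
For each $n$, take the $O(1/\gamma)$ quantiles $\zeta$ of $d_{2L}(\hat\mu_n,\hat\mu_n')$ at levels $\gamma,2\gamma,\dots$. Consider $\Phi=1$, the functions $\Phi(y)=\Pr(d_{2L}(\hat\mu_n,\frac1n\sum_i\delta_{y_i})\le\zeta)$, and their versions with strict inequality. By Chebyshev's inequality, all these $O(t/\gamma)$ functions satisfy $|E_\Phi|\le\gamma$, except with probability $Ct^4/(\gamma^3N)\le1/2$.

Fix an outcome $F$ for which this holds, together with the conclusions of Theorem~\ref{thm:depth} and \eqref{eq:upper}. The two distribution functions in (b), and their left limits, then differ by at most $4\gamma$ at the quantiles. By monotonicity they differ by at most $5\gamma$ everywhere.

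\emph{Two layers, $t/2<n\le N/q$.} Let $X_i,X_i'\sim\mu$ and $Y_i\sim\nu$ be the samples. Define vectors in $[-2,2]^M$ by $Z_{ij}=f_j(X_i)-f_j(X_i')$ and $Z_{ij}'=f_j(X_i)-f_j(Y_i)$. Let $T=\max_j\sum_iZ_{ij}$ and $T'=\max_j\sum_iZ'_{ij}$. Since $n\le e^\ell$,
\[
T\le n\,d_{2L}(\hat\mu_n,\hat\mu_n')\le T+1,\qquad T'\le n\,d_{2L}(\hat\mu_n,\hat\nu_n)\le T'+1 .
\]
By \eqref{eq:upper}, the first and second moments of $Z_i$ and $Z_i'$ differ entrywise by at most $C\delta$.

We compare $T$ and $T'$ by Lindeberg's method with a soft maximum \citep{chatterjee,cck13}. Let $w=\alpha\sqrt n\ge1$, $\beta=p/w$ and $S(y)=\beta^{-1}\log\sum_je^{\beta y_j}$. Then $0\le S(y)-\max_jy_j\le w$. The first three derivative tensors of $S$ have $\ell^1$ norms at most $1$, $2\beta$ and $6\beta^2$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $k\le3$ and any $\zeta$, the $k$th derivative of $H(y)=\chi((S(y)-\zeta)/w)$ has $\ell^1$ norm at most $Cp^{k-1}w^{-k}$. Replacing the $Z_i$ by the $Z_i'$ one at a time and expanding to third order gives
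\[
\Big|\E H\Big(\sum_iZ_i\Big)-\E H\Big(\sum_iZ_i'\Big)\Big|\le C\Big(\frac{\delta\sqrt n}\alpha+\frac{\delta p}{\alpha^2}+\frac{p^2}{\alpha^3\sqrt n}\Big)\le C\gamma .
\]
The last step uses $n\ge n_0$ and $\delta\sqrt n\le9\sqrt{t/q}\le\gamma\alpha^2/p$. Moreover,
\[
\one\{\max_jy_j\le\zeta-w\}\le H(y)\le\one\{\max_jy_j\le\zeta+w\}.
\]
Hence the left-hand side of (b) is at most $C\gamma+\sup_I\Pr(T\in I)$, where $I$ ranges over intervals of length $3w$.

It remains to bound this probability. The $Z_i$ are symmetric, so we may multiply them by independent signs and apply Lemma~\ref{lem:reverse} conditionally, with $A=\{(Z_{ij})_{i\le n}:j\le M\}$. Hoeffding's inequality gives $\E T\le2\sqrt{2np}$ and $\Pr(T>\|a^*\|\sqrt{2p})\le\gamma$. Since $N\ge2$, we have $\E\|X_1-\E X_1\|>\eps$, so some coordinate of $X_1$ has variance at least $v$. The Berry--Esseen theorem for that coordinate gives $\Pr(T<\gamma\sqrt{vn})\le\gamma+C/\sqrt{vn}\le C\gamma$. Thus $\|a^*\|^2\ge\gamma^2vn/(2p)$ except with probability $C\gamma$, and Lemma~\ref{lem:reverse} yields
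\[
\Pr(T\in I)\le C\gamma+\frac{2p}{\gamma^2vn}\,(3w+8)\cdot2\sqrt{2np}\le C\gamma+\frac{C\alpha\,p^{3/2}}{\gamma^2v}\le C\gamma .
\]
\qed

\end{document}
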